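# When Should Exchangeable Items Be Compared Equally Often? Hub Designs in the Bayesian BTL Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of $n$ pairwise comparisons among $k$ items in the Bayesian Bradley–Terry–Luce (BTL) model, with i.i.d. Gamma skills of shape $a\le 1$ and rate one. Regular comparison graphs minimize the known information-theoretic lower bounds on the Bayes risk, and we ask when they minimize the risk itself. We prove that every design lowers the mean squared error by
$$a^2\Big(\sum_{\{i,j\}\in E}\big|\log(\bar d_i/\bar d_j)\big|+O(n)\Big),$$
where $E$ is the edge set, $\bar d_i$ is the degree of item $i$ truncated at $1/a$, and the implied constant is absolute. When the number of comparisons per item is small relative to $1/a$, optimal designs therefore route almost all comparisons through a few hubs, and they reduce the risk by an unbounded factor more than any regular graph. When that number is large relative to $1/a$, regular graphs of girth at least five are asymptotically optimal. For $r$-th power distortions, we show that the advantage of irregular designs at small budgets is superpolynomial for $r=1$, polynomial for $1<r<2$, logarithmic for $r=2$, and bounded for $r>2$.

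## I. Introduction

Sports leagues, consumer surveys and evaluations of machine learning systems all learn the strengths of items by comparing them in pairs. Comparisons are costly, and they often have to be scheduled before any outcome is seen. When nothing distinguishes the items in advance, it is customary to compare them all equally often.

The standard model for such data is the Bradley–Terry–Luce (BTL) model [1]. Caron and Doucet [2] studied a Bayesian version with independent Gamma priors on the skills. Alsan, Prasad and Tan [3] derived lower bounds on its Bayes risk and used them to compare schedules. Their information-theoretic bound is minimized by every connected regular graph. Among trees, it is smallest for the chain and largest for the star. They left open whether these conclusions pass from the bound to the risk, and they asked how planar graphs compare with non-planar ones.

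Non-Bayesian results also tend to favor regularity. The lower bound of Hajek, Oh and Xu [4] and the average-case rate of Pananjady et al. [5] involve convex functions of the degrees. Shah et al. [6] showed that complete graphs and regular expanders attain the best minimax rate when the skills have bounded range. Later bounds for general graphs are expressed through resistances [7] or algebraic connectivity [8].

The closest precedent for our results concerns linear block designs, where star-like graphs beat regular ones at very low replication [9], [10]. That advantage fades with the degree. For degree $d\ge3$, Johnson and Walters [10] show that regular graphs of large girth are asymptotically within a factor $(d-1)/(d-2)$ of optimal. Comparing all items with a small, well-ranked set is also a known device in parallel selection, for example in the work of Braverman, Mao and Weinberg [11].

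We consider shapes $a\le1$, for which the Bayesian Cramér–Rao bound of [3] is not available. A small shape describes a population in which a fraction of order $a$ of the items holds most of the skill. The scaling $a\propto1/k$ is the finite approximation of the Gamma process prior of Caron and Teh [12].

### A. Main Contributions

We address two questions about the exact Bayes risk.

- **(q.1)** How much can be lost by insisting that exchangeable items be compared equally often?
- **(q.2)** When comparisons are scarce, which property of a graph determines its value, and which graphs are best?

Our results are as follows.

- Theorem 1 in Section III determines the reduction in mean squared error (MSE) for every design, up to $O(a^2)$ per comparison. It requires no assumption on connectivity, degrees or sample size.
- Theorem 2 gives the sharp constant in the risk when comparisons are plentiful.
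- Theorem 3 in Section IV solves the allocation problem asymptotically when comparisons are scarce. Its corollaries reverse the ordering of star and chain suggested by [3], and they answer the question on planar graphs in this regime.
- Theorem 4 in Section V treats the distortions $\|\cdot\|_r^r$. At small budgets, balanced designs are optimal up to a constant factor exactly when $r>2$.

To our knowledge, neither the formula of Theorem 1 nor an unbounded advantage of irregular designs at arbitrarily large average degree has been obtained before for this model. The longer proofs are in the Appendices.

## II. Preliminaries

We write $x^+=\max\{x,0\}$, $\log_+x=(\log x)^+$ and $H_s=\sum_{u=1}^s1/u$. The letters $c,C$ denote positive constants that may change from line to line. They and the constants in $O(\cdot)$ and $\asymp$ are absolute, except in Section V and Appendices D and E. For $Z\sim\mathrm{Bin}(D,v)$ we use the elementary inequality
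$$\mathbb E\Big[\frac1{(Z+1)\cdots(Z+\ell)}\Big]\le\big((D+1)v\big)^{-\ell}.\tag{1}$$

### A. The Bayesian BTL Model

*1) Prior and design.* The skills $\Lambda_1,\dots,\Lambda_k$ are i.i.d. Gamma with shape $a\in(0,1]$. The rate only rescales the risk, so we set it to one. A design $\mathbf N=(n_{ij})$ schedules $n_{ij}=n_{ji}$ games between $i$ and $j$, and $n=\sum_{i<j}n_{ij}$. Given the skills, the games are independent, and $i$ beats $j$ with probability $P_{ij}=\Lambda_i/(\Lambda_i+\Lambda_j)$. The data $\boldsymbol\Omega=(\Omega_{ij})$ record the numbers of wins.

The comparison graph $G$ has edge set $E=\{\{i,j\}:n_{ij}\ge1\}$, and $j\sim i$ denotes adjacency. Item $i$ has $d_i$ distinct opponents and plays $m_i=\sum_jn_{ij}$ games. The average of the $m_i$ is $m=2n/k$. A design is *balanced* if $|m_i-m_j|\le1$ for all $i,j$. This class includes the regular designs of [3].

*2) Risk and gain.* Let $\hat\Lambda_i=\mathbb E[\Lambda_i\mid\boldsymbol\Omega]$ and $R_i=\mathbb E(\Lambda_i-\hat\Lambda_i)^2$. The Bayes risk is $R_{\rm B}(\mathbf N)=\sum_iR_i$, and it equals $ka$ without data. The *gain* of a design is
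$$\Delta(\mathbf N)=ka-R_{\rm B}(\mathbf N)=\sum_i\Delta_i,\qquad\Delta_i=\operatorname{Var}(\hat\Lambda_i).$$
The total skill is independent of the normalized skills $\Lambda_i/\sum_j\Lambda_j$ and the data. Hence the gain for estimating the normalized skills is exactly $\Delta/(ka)^2$, and the two problems rank designs identically.

*3) Latent variables.* We attach an independent standard logistic variable $\eta$ to each game, so that $i$ beats $j$ exactly when $\log\Lambda_i>\log\Lambda_j+\eta$. The sign of $\eta$ flips when the roles of $i$ and $j$ are exchanged. For $j\sim i$, let $\eta_{ij}$ be the largest of these $n_{ij}$ variables. With $Q(\lambda)=\mathbb P[\Lambda_1>\lambda]$, define
$$U_j=Q(\Lambda_j),\qquad X_{ij}=Q(e^{\eta_{ij}}\Lambda_j),\qquad V_j=\mathbb E[Q(e^\eta\Lambda_j)\mid\Lambda_j].$$
Then $U_j$ is uniform on $(0,1)$, and $i$ wins all its games against $j$ exactly when $U_i<X_{ij}$. The variable $V_j$ is the probability, given $\Lambda_j$, that $j$ loses a specified game.

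**Lemma 1.**

(i) The density of $\log\Lambda_j$ is at most $a$. Also $\mathbb E\Lambda_j^q\le C_qa$ for each $q>0$, $\mathbb P[1\le\Lambda_j\le2]\ge a/10$, and $\mathbb P[\Lambda_j>2]\ge a/40$.

(ii) We have $U_j\le X_{ij}+a\eta_{ij}^+$ and $\mathbb E\eta_{ij}^+\le n_{ij}$. Hence $\mathbb P[X_{ij}\le x]\le x+an_{ij}$ for $x\ge0$.

(iii) If $f\ge0$ is nonincreasing on $[0,1]$, then
$$\mathbb Ef(X_{ij})\le\int_0^1f+an_{ij}f(0),\qquad\Big|\mathbb Ef(V_j)-\int_0^1f\Big|\le af(0).$$

*Proof.* The density of $\log\Lambda_j$ has maximum $a^ae^{-a}/\Gamma(a)$, and $\Gamma(a+1)\ge\int_a^\infty a^ae^{-x}dx=a^ae^{-a}$. The rest of (i) follows by writing the prior density as $a\lambda^{a-1}e^{-\lambda}/\Gamma(a+1)$, where $1/2\le\Gamma(a+1)\le1$.

By (i), the map $s\mapsto Q(e^s\lambda)$ is decreasing and $a$-Lipschitz. Since $\mathbb E\eta^+=\mathbb E(-\eta)^+=\log2<1$, we obtain (ii) and $|V_j-U_j|\le a$. Integrating over the level sets of $f$ gives (iii). ∎

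### B. A Variance Inequality

We use the Brascamp–Lieb inequality [13, Theorem 4.1]. Suppose that $\mathbf x$ has density $e^{-\Phi}$ on $\mathbb R^k$, where $\Phi$ is $C^2$ and $\nabla^2\Phi\succ0$. Then every square-integrable $C^1$ function $f$ satisfies
$$\operatorname{Var}f(\mathbf x)\le\mathbb E\big[\nabla f^T(\nabla^2\Phi)^{-1}\nabla f\big].\tag{2}$$

## III. Main Analytical Results

### A. The Gain of an Arbitrary Design

Put $\bar d_i=\min\{d_i,1/a\}$, and define
$$S_i=\sum_{j\sim i}\log_+\frac{\bar d_j}{\bar d_i},\qquad\operatorname{Irr}(G)=\sum_iS_i=\sum_{\{i,j\}\in E}\Big|\log\frac{\bar d_i}{\bar d_j}\Big|.$$
This is a truncated logarithmic version of Albertson's irregularity $\sum_{\{i,j\}\in E}|d_i-d_j|$ [14].

**Theorem 1.** For every $a\in(0,1]$, every $k$ and every design,
$$\operatorname{Irr}(G)-288n\ \le\ \frac{\Delta(\mathbf N)}{a^2}\ \le\ \operatorname{Irr}(G)+40n.\tag{3}$$
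If no pair is compared twice, then also
$$\Delta(\mathbf N)\asymp a^2\Big(\operatorname{Irr}(G)+\sum_i\bar d_i\Big).\tag{4}$$

The theorem rests on two estimates for a single item, which are proved in Appendices A and B.

**Proposition 1.** For every $i$, we have $\Delta_i/a^2\le S_i+18m_i+2\sum_{j\sim i}m_j/d_j$.

**Proposition 2.** For every $i$, we have $\Delta_i/a^2\ge\max\{S_i-144\bar d_i,\ c\bar d_i\}$.

*Proof of Theorem 1.* We have $\sum_im_i=\sum_i\sum_{j\sim i}m_j/d_j=2n$ and $\sum_i\bar d_i\le2n$. Summing the propositions therefore gives (3).

Proposition 2 implies $\Delta_i/a^2\ge c(S_i+\bar d_i)$. If no pair is repeated, Proposition 1 gives $\Delta_i/a^2\le S_i+20d_i$. For items with $d_i>1/a$ we use $\Delta_i\le a=a^2\bar d_i$ instead. This proves (4). ∎

### B. The Risk with Many Comparisons per Item

Let $\phi(x,y)=xy/(x+y)^2$. For $\Lambda$ drawn from the prior, define
$$I(\lambda)=\mathbb E\,\phi(\lambda,\Lambda),\qquad\gamma(a)=\mathbb E\big[\Lambda^2/I(\Lambda)\big].$$

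**Theorem 2.** We have $1\le\gamma(a)\le C$, and every design satisfies
$$R_{\rm B}(\mathbf N)\ge\sum_i\frac{\gamma(a)}{m_i+C/a}\ge\frac{k\gamma(a)}{m+C/a}.\tag{5}$$
Suppose that $am\to\infty$, with $a$ and $k$ allowed to vary. Then every $m$-regular graph of girth at least five, with one game per edge, has $R_{\rm B}\sim k\gamma(a)/m$. Conversely, any designs with $R_{\rm B}\sim k\gamma(a)/m$ satisfy $\sum_i|m_i-m|=o(n)$.

The proof is in Appendix C.

### C. Discussions

*1) Why hubs help.* The following heuristic lies behind Theorem 1. For small $a$, most of the variance of $\Lambda_i$ comes from the rare event that $i$ is strong, and a strong item is usually unbeaten. If its best opponent is known to lie at upper quantile $u$, an unbeaten record multiplies the odds that $i$ is strong by about $1/u$. Opponent $j$ is likely to be the best one when $u$ is below $1/d_i$, and its own games resolve $u$ down to about $1/\bar d_j$. Integrating $du/u$ between these limits gives $\log(\bar d_j/d_i)$. In a regular graph the two limits coincide.

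*2) Effect of the prior.* Each edge contributes at most $\log(1/a)$ to $\operatorname{Irr}(G)$, so the effect requires a skewed prior. The constants in (3) are crude, and special cases can be treated more accurately. For $n\le k/2$, every balanced design is a matching, with gain exactly $2a^2n/(2a+1)^2$. For a leaf of a star, we may apply (7)–(9) below with $d=1$ and $s=D=100$, which gives $\Delta_i/a^2\ge H_{100}-2-500a$. Since $H_{100}>5$, a star beats every balanced design whenever $a\le1/500$ and $100\le n\le k/2$.

## IV. Effect of Graph Structure on the Bayes Risk

### A. Optimal Edge Allocations

Let $\Delta^*$ be the largest gain among designs with $n$ games on $k$ items. Put
$$M=\min\{k,n,1/a\},\qquad\nu=\min\{k,n\},\qquad\rho=M\nu/n.$$
When $n\ge k\ge1/a$, this is $\rho=2/(am)$.

**Theorem 3.**

(i) $\Delta^*=a^2n\,(\log_+\rho+O(1))$.

(ii) Every balanced design has $\Delta\le42a^2n$.

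(iii) Suppose that $\rho\to\infty$ and $\Delta(\mathbf N)\sim\Delta^*$. Then there is a set of at most $2k/\sqrt\rho$ items such that all but $o(n)$ games involve one of them.

*Proof.* Consider a set of at most $n'\le n$ edges whose endpoints all satisfy $\bar d_j\le M'$. Assign each of these edges to an endpoint of smaller degree, and let $e_i\le d_i$ be the number assigned to $i$. At most $\nu$ of the $e_i$ are nonzero. The function $x\log(1+M'/x)$ is increasing and concave, so these edges contribute at most
$$\sum_ie_i\log(1+M'/e_i)\le n'\log(1+M'\nu/n')\tag{6}$$
to $\operatorname{Irr}(G)$. Taking $n'=n$ and $M'=M$ and using (3) proves the upper bound in (i).

For the lower bound we may assume $\rho\ge6$. Put $h=n/\nu$, so that $1\le h\le k/6$, and declare $\lceil2h\rceil\le3h$ items to be hubs. At least $k/2$ items remain, so there are at least $hk\ge n$ pairs consisting of a hub and a non-hub. Join the first hub to all non-hubs, then the second, and so on, stopping at $n$ edges.

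Every non-hub has degree at most $3h$, and every completed hub has $\bar d_j\ge M/2$. At most one hub is partly filled, with degree $x$ say. Therefore
$$\operatorname{Irr}(G)\ge n\log\frac M{6h}-x\log_+\frac Mx\ge n\log\frac\rho6-n.$$
Together with (3), this proves (i).

In a balanced design, $j\sim i$ implies $d_j\le2m_i$. Thus $S_i\le d_i\log(2m_i/d_i)\le m_i$, and (ii) follows from (3).

For (iii), take the items with $d_j>M/\sqrt\rho$. There are at most $2n\sqrt\rho/M\le2k/\sqrt\rho$ of them. Let $n_0$ be the number of games that involve none of them. Apply (6) separately to the edges carrying these games and to the remaining edges. Using $x\log(2n/x)\le n$, we get
$$\operatorname{Irr}(G)\le(n-n_0/2)\log\rho+2n.$$
By (3) and (i), $n_0=o(n)$. ∎

The hub design in this proof does not depend on $a$.

**Corollary 1.** Consider trees with one game per edge. Every tree has $\Delta\ge ca^2k$, and the chain has $\Delta\le Ca^2k$. The star has
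$$\Delta=a^2(k-1)\big(\log\min\{k-1,1/a\}+O(1)\big)=\Delta^*-O(a^2k).$$

*Proof.* The chain has $\operatorname{Irr}\le2\log2$, and the star has $\operatorname{Irr}=(k-1)\log\min\{k-1,1/a\}$. Apply Theorems 1 and 3. ∎

**Corollary 2.** Let $k\to\infty$, $a\to0$ and $n=3(k-3)$. The gain of the non-planar graph $K_{3,k-3}$ is at least $3/2-o(1)$ times that of any planar design with $n$ games.

*Proof.* Let $e(u)$ be the number of edges leaving $\{i:\bar d_i>u\}$. Then $\operatorname{Irr}(G)=\int_1^Me(u)\,du/u$. The edges of a cut in a planar graph form a bipartite planar graph, so $e(u)\le2k$ and $\operatorname{Irr}(G)\le2k\log M$. On the other hand, $\operatorname{Irr}(K_{3,k-3})\sim3k\log M$. Now apply (3). ∎

### B. Transition from Hubs to Regular Graphs

Let $m\ge2$ be an integer. Take $k\ge1/a$ such that an $m$-regular graph of girth at least five exists. This holds for all sufficiently large $k$ with $km$ even [15]. Theorems 1–3 then answer our questions for the MSE.

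- **(a.1)** If $am\to\infty$, balance costs nothing to first order in the risk, and approximate balance is necessary. If $am\to0$, balance divides the gain by a factor of order $\log(1/(am))$.
- **(a.2)** If $am\to0$, the leading term of the optimal gain comes from the irregularity $\operatorname{Irr}(G)$. Joining a few hubs to all other items is asymptotically optimal, and every asymptotically optimal design has hubs.

When $am\to0$, the gain is a small fraction of the prior risk, so it is useful to express the loss in comparisons. Suppose that the prior risk is to be reduced by a fraction $\varepsilon\to0$, where $a\le\varepsilon^2$ and $k\ge1/a$. By Theorem 3, the best design needs
$$n\sim\frac{\varepsilon k}{a\log(1/\varepsilon)}$$
games, whereas every balanced design needs at least $\varepsilon k/(42a)$.

## V. Extensions to Other Distortion Functions

For $r\ge1$, let $\Delta^{(r)}(\mathbf N)$ be the Bayes risk without data minus the Bayes risk with data, under the distortion $\sum_i|\lambda_i-\hat\lambda_i|^r$. Constants may now depend on the exponents $r,p,q$.

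**Theorem 4.** Fix $r\ge1$, and let $C_r$ be sufficiently large. Suppose that $m\ge C_r$ is an integer, that $t:=am\le1/C_r$, and that $k\ge C_r/a$. Then the largest value of $\Delta^{(r)}/(ka)$ has the following order.

| Exponent | Balanced designs | All designs |
|---|---|---|
| $r=1$ | $O(t^p)$ for every fixed $p$ | $\asymp t$ |
| $1<r<2$ | $\asymp t^{1/(r-1)}$ | $\asymp t$ |
| $r=2$ | $\asymp t$ | $\asymp t\log(1/t)$ |
| $r>2$ | $\asymp t^{1/(r-1)}$ | $\asymp t^{1/(r-1)}$ |

For $r<2$ the mechanism differs from that of Theorem 1. A little information about an item is almost worthless, so it pays to estimate a few items well. This is an instance of the nonconcavity in the value of information described by Radner and Stiglitz [16]. At $r=2$, placing a regular graph on a subset of the items still gains only $O(a^2n)$, so hubs are needed.

The upper bounds come from the next proposition, which is proved in Appendix D. Theorem 4 is proved in Appendix E.

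**Proposition 3.** Let $p>1$ and $q>0$ satisfy $pq\ge1$, and put $\mathcal M_i=\mathbb E\big[(\mathbb E[\Lambda_i^q\mid\boldsymbol\Omega])^p\big]$. Suppose that $m_i\ge1$.

(i) If $p>2$, then $\mathcal M_i\le Ca^2m_i$. If $p<2$, then $\mathcal M_i\le Ca\big(am_i+(am_i)^{p-1}\big)$.

(ii) If every item plays $m$ games, then $\mathcal M_i\le Ca(am)^{p-1}$ for every $p>1$.

## VI. Conclusions

Exchangeability of the prior does not justify a balanced schedule. With many items and a Gamma prior of small shape, MSE-optimal designs change from hub designs to nearly regular ones on the scale of $1/a$ games per item.

Several questions remain open. The $O(n)$ term in Theorem 1 is not identified, and exact optimizers at moderate $a$ would require it. We do not know the optimal degree distribution when $am$ tends to a positive constant. Finally, our distortions act on the skills, as in [3], and the results make no claim about estimating their logarithms.

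## Appendix A: Proof of Proposition 1

Assume $d_i\ge1$, since otherwise $\Delta_i=0$. Put $\Psi=2\hat\Lambda_i\Lambda_i-\hat\Lambda_i^2$. Then $\mathbb E\Psi=\Delta_i+a^2$ and $\Psi\le\Lambda_i^2$.

Let $X=\min_{j\sim i}X_{ij}$, and let $J$ be the minimizing index. The event that $i$ is unbeaten is $A=\{U_i<X\}$. Let $\mathcal F$ be generated by all the logistic variables and all the skills except $\Lambda_i$. Define the $\mathcal F$-measurable events
$$B_j=\{X_{ij}>a(1+\eta_{ij}^+)\},\qquad B=\bigcap_{j\sim i}B_j.$$
By Lemma 1(ii), on $B_j$ we have $X_{ij}>a$ and $U_j\le2X_{ij}$. On $B_j^c$ we have $U_j\le a(1+2\eta_{ij}^+)$, so $\mathbb P[B^c]\le3am_i$.

*Step 1: the complement of $A\cap B$.* The sum $\Lambda_i+\Lambda_j$ is independent of $P_{ij}\sim\mathrm{Beta}(a,a)$. This gives $\mathbb E[\Lambda_i^2P_{ji}]=a^2/2$. By a union bound over games,
$$\mathbb E[\Psi;(A\cap B)^c]\le\tfrac12a^2m_i+a(a+1)\,\mathbb P[B^c]\le7a^2m_i.$$

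Let $h\ge0$ be the value that $\hat\Lambda_i$ takes when all games of $i$ are recorded as wins and the other outcomes are kept. It is $\mathcal F$-measurable. Since $\mathbb P[A\mid\mathcal F]=X$ and $\mathbb E[\Lambda_i\mathbf 1_A\mid\mathcal F]\le a$,
$$\mathbb E[\Psi;A\cap B]\le\mathbb E[2ah-h^2X;\,B].$$
Let $L_j$ be the event that $j$ loses a game to an item other than $i$. We split the last expectation according to the value $j$ of $J$ and whether $L_j$ occurs.

*Step 2: $J=j$ and $L_j$ fails.* On $L_j^c$, the variable $h$ coincides with a function $h_j$ of the games involving neither $i$ nor $j$. This function is independent of $U_j$. The contribution is therefore at most
$$\mathbb E\big(2ah_j-h_j^2U_j/2\big)^+\le\mathbb E\int_0^\infty\big(2ah_j-h_j^2u/2\big)^+du\le4a^2.$$
Summing over $j$ gives $4a^2d_i$.

*Step 3: $J=j$ and $L_j$ holds.* We use $2ah-h^2X\le a^2/X$ and cover the values of $X$ by three ranges.

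The range $X>1/d_i$ contributes at most $a^2d_i$ for all $j$ together.

For the range $1/\bar d_j<X_{ij}\le1/d_i$, apply Lemma 1(iii) to $f(x)=\min\{\bar d_j,1/x\}\mathbf 1\{x\le1/d_i\}$. Since $f(0)\le1/a$, the contribution is at most
$$a^2\big(1+\log_+(\bar d_j/d_i)+n_{ij}\big).$$

The range $X_{ij}\le1/\bar d_j$ is empty on $B_j$ unless $d_j<1/a$. The event $L_j$ is the union of the events $\{X_{jl}\le U_j\}$ over $l\sim j$, $l\ne i$. Lemma 1(ii) thus gives $\mathbb P[L_j\mid\Lambda_j,\eta_{ij}]\le d_jU_j+am_j$. In this range we have $U_j\le2/d_j$ and $1/X_{ij}\le\min\{2/U_j,1/a\}$ on $B_j$. The contribution is at most $a^2$ times
$$\int_0^{2/d_j}\Big(2d_j+am_j\min\Big\{\frac2u,\frac1a\Big\}\Big)du=4+2am_j\Big(1+\log\frac1{ad_j}\Big)\le4+\frac{2m_j}{d_j}.$$

Adding the three steps gives $\Delta_i/a^2\le S_i+8m_i+10d_i+2\sum_{j\sim i}m_j/d_j$. Finally, $d_i\le m_i$. ∎

## Appendix B: Proof of Proposition 2

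Discarding games cannot increase $\Delta_i$, so we keep one game per edge. Write $d=d_i\ge1$, and define $\mathbb E^*[Y]=\mathbb E[\Lambda_iY]/a$. Under $\mathbb P^*$, the shape of $\Lambda_i$ becomes $a+1$, while the other skills and the logistic variables keep their laws. In particular, $i$ loses a given game with probability $a/(2a+1)\le a$.

*1) The bound $c\bar d_i$.* For any observable event $F$, the Cauchy–Schwarz inequality gives
$$\frac{\Delta_i}{a^2}\ge\frac{(\mathbb P^*[F]-\mathbb P[F])^2}{\mathbb P[F](1-\mathbb P[F])}.$$
Taking $F$ to be a win in one specified game gives $(2a+1)^{-2}\ge1/9$. This suffices when $\bar d_i<32$.

Otherwise, let $F$ be the event that $i$ wins $\ell=\lfloor\bar d_i/4\rfloor\ge8$ specified games. Then $\mathbb P^*[F]\ge3/4$. By Lemma 1(iii),
$$\mathbb P[F]=\mathbb E(1-V_i)^\ell\le\frac1{\ell+1}+a\le\frac5{4\ell}\le\frac14.$$
Hence $\Delta_i/a^2\ge\ell/5$.

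*2) An estimator.* For the other bound we may assume $S_i>0$, so that $d=\bar d_i<1/a$. For any statistic $g$, comparing $\hat\Lambda_i$ with the estimator $ag$ gives
$$\Delta_i/a^2\ge2\,\mathbb E^*g-\mathbb Eg^2-1.\tag{7}$$

Call $j\sim i$ *large* if $\bar d_j\ge2d$. For a large $j$, put $s=\lfloor\bar d_j/d\rfloor-1$ and $D=sd$, suppressing their dependence on $j$. Then $aD\le1$. Item $j$ has at least $d_j-d\ge D$ opponents that are neither $i$ nor neighbors of $i$. Choose $D-1$ of them, and let $Y_j$ count those that beat $j$. Given $\Lambda_j$, we have $Y_j\sim\mathrm{Bin}(D-1,V_j)$. With $A$ the event that $i$ is unbeaten, set
$$g_j=\frac D{Y_j+1}\mathbf 1\{Y_j<s\},\qquad g=\mathbf 1_A\sum_{j\text{ large}}g_j.$$

*3) First moment.* A binomial variable with a uniform success probability is uniform on its range. The conditional mean of $g_j$ is nonincreasing in $V_j$ and is at most $D$. Lemma 1(iii) therefore gives $\mathbb E^*g_j=\mathbb Eg_j\ge H_s-aD$.

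Under $\mathbb P^*$, the statistic $g_j$ is independent of the game between $i$ and any neighbor $l\ne j$. For the game against $j$ we use $g_j\le D$. A union bound gives
$$\mathbb E^*[\mathbf 1_Ag_j]\ge\big(1-a(d-1)\big)(H_s-aD)-aD\ge H_s-\tfrac52.\tag{8}$$
The last step uses $ad(H_s-1)\le ad\log(1/(ad))\le1/e$.

*4) Diagonal terms.* For $Z\sim\mathrm{Bin}(D,v)$, let
$$\beta_j(v)=\mathbb E\Big[\frac D{\max\{Z,1\}}\mathbf 1\{Z\le s\}\Big].$$
This function is nonincreasing, with $\beta_j(0)=D$ and $\int_0^1\beta_j\le H_s+1$. The identity $\binom{D-1}{y}\frac D{y+1}=\binom D{y+1}$ shows that $V_j\,\mathbb E[g_j^2\mid\Lambda_j]\le\beta_j(V_j)$. Given $\Lambda_j$, item $i$ beats $j$ with probability $V_j$, independently of $g_j$. Hence
$$\mathbb E[\mathbf 1_Ag_j^2]\le\mathbb E\beta_j(V_j)\le H_s+1+aD.\tag{9}$$

*5) Cross terms.* Let $j\ne l$ be large, and condition on $\Lambda_j$ and $\Lambda_l$. The event that $i$ beats both is then independent of $(g_j,g_l)$ and has probability at most $\sqrt{V_jV_l}$. Moreover, $g_j$ does not involve $\Lambda_l$, and $g_l$ does not involve $\Lambda_j$. The conditional Cauchy–Schwarz inequality yields
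$$\mathbb E[\mathbf 1_Ag_jg_l]\le\mathbb E\sqrt{\beta_j(V_j)}\ \,\mathbb E\sqrt{\beta_l(V_l)}.$$

We have $1/\max\{Z,1\}\le2/(Z+1)$ and $\mathbf 1\{Z\le s\}\le12s^2/((Z+2)(Z+3))$. By (1),
$$\beta_j(v)\le\min\Big\{\frac2v,\ \frac{24}{d^2v^3}\Big\}.$$
Splitting the integral at $v=4/d$ gives $\int_0^1\sqrt{\beta_j}\le10.6/\sqrt d$. Since $a\sqrt D\le1/\sqrt d$, Lemma 1(iii) gives $\mathbb E\sqrt{\beta_j(V_j)}\le11.6/\sqrt d$. There are at most $d^2$ ordered pairs, so the cross terms sum to at most $135d$.

Substituting in (7), we obtain
$$\Delta_i/a^2\ge\sum_{j\text{ large}}(H_s-7)-135d-1.$$
For large $j$ we have $\log(\bar d_j/d)\le\log(s+2)\le H_s+1$. Every other neighbor contributes at most $\log2$ to $S_i$. Thus $\Delta_i/a^2\ge S_i-144d$. ∎

## Appendix C: Proof of Theorem 2

We first note that
$$ca\min\{\lambda^a,1/\lambda\}\le I(\lambda)\le a,\qquad|\lambda I'(\lambda)|\le I(\lambda).\tag{10}$$
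The upper bound follows from Lemma 1(i) and $\int\phi(\lambda,e^y)\,dy=1$. For the lower bound, restrict $\Lambda$ to $[\lambda,2\lambda]$ if $\lambda\le1$, and to $[1,2]$ otherwise. The derivative bound follows from $|x\,\partial_x\phi|\le\phi$. Integrating (10) gives $1\le\gamma(a)\le C$.

*1) Lower bound.* We use the weighted van Trees argument of Gill and Levit [17]. Put $v(\lambda)=\lambda/I(\lambda)$ and
$$T=v(\Lambda_i)\Big(\frac{\Lambda_iv'(\Lambda_i)}{v(\Lambda_i)}+a-\Lambda_i+\sum_{j\sim i}(\Omega_{ij}-n_{ij}P_{ij})\Big).$$
Let $f$ be the joint density of the log-skills and the data. Then $Tf$ is the derivative of $vf$ with respect to $\log\lambda_i$. We integrate by parts. The boundary terms vanish by (10), so
$$\mathbb E[(\hat\Lambda_i-\Lambda_i)T]=\mathbb E[\Lambda_iv(\Lambda_i)]=\gamma(a).$$
Given the skills, the sum in $T$ is centered and has variance $\sum_jn_{ij}\phi(\Lambda_i,\Lambda_j)$. Using (10) again,
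$$\mathbb ET^2\le m_i\gamma(a)+\mathbb E[v(\Lambda)^2(3+\Lambda)^2]\le m_i\gamma(a)+C/a.$$
The Cauchy–Schwarz inequality and $\gamma(a)\ge1$ give $R_i\ge\gamma(a)/(m_i+C/a)$. Convexity then gives (5).

For the converse statement, put $y_i=(m_i+C/a)/(m+C/a)$. These numbers have average one. If $R_{\rm B}\sim k\gamma(a)/m$, then (5) implies
$$\Big(\frac1k\sum_i|y_i-1|\Big)^2\le\frac1k\sum_i\frac{(y_i-1)^2}{y_i}=\frac1k\sum_i\frac1{y_i}-1\to0.$$
Hence $\sum_i|m_i-m|=o(n)$.

*2) An upper bound for every design.* Write $\phi_{jl}=\phi(\Lambda_j,\Lambda_l)$. The negative log-posterior of the log-skills has a Hessian $\mathbf H$ given by
$$\mathbf y^T\mathbf H\mathbf y=\sum_j\Lambda_jy_j^2+\sum_{j<l}n_{jl}\phi_{jl}(y_j-y_l)^2.$$
It does not depend on the data. Applying (2) to the posterior and averaging gives
$$R_i\le\mathbb E[\Lambda_i^2/\mathcal C_i],\qquad\mathcal C_i=1/[\mathbf H^{-1}]_{ii}=\min_{y_i=1}\mathbf y^T\mathbf H\mathbf y,$$
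where the expectation is under the prior.

Put $x\oplus y=xy/(x+y)$. Dropping the edges not incident to $i$ and minimizing gives
$$\mathcal C_i\ge\Lambda_i+\sum_{j\sim i}\phi_{ij}\oplus\Lambda_j\ge\tau(\Lambda_i)(1+Z),\qquad\tau(\lambda)=\frac\lambda{2(\lambda+2)^2},$$
where $Z$ counts the neighbors with skill in $[1,2]$. By (1) and Lemma 1(i),
$$\mathbb E[\mathcal C_i^{-2}\mid\Lambda_i]^{1/2}\le\frac{15}{a(d_i+1)\tau(\Lambda_i)},\qquad\text{and hence}\qquad R_i\le\frac C{d_i+1}.\tag{11}$$

*3) Regular graphs of girth at least five.* Keep the tree of depth two rooted at $i$. Then $\mathcal C_i\ge\sum_{j\sim i}\xi_j$, where
$$\xi_j=\phi_{ij}\oplus\mathcal C_j',\qquad\mathcal C_j'=\Lambda_j+\sum_{l\sim j,\ l\ne i}\phi_{jl}\oplus\Lambda_l.$$
Fix $\lambda$ and condition on $\Lambda_i=\lambda$. The $\xi_j$ are i.i.d. with values in $[0,1]$, and $0\le\phi_{ij}-\xi_j\le\phi_{ij}\min\{1,1/\mathcal C_j'\}$. The argument for (11) gives $\mathbb E[1/\mathcal C_j'\mid\Lambda_j]\le15/(am\tau(\Lambda_j))$.

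The prior density is at most $2a(1+1/y)e^{-y}$. Dominated convergence therefore shows that $I(\lambda)-\mathbb E\xi_j=o(a)$, which is $o(I(\lambda))$ by (10). Since $mI(\lambda)\to\infty$, Chebyshev's inequality gives $\sum_j\xi_j/(mI(\lambda))\to1$ in probability. By (10) and (11), the variable $mI(\lambda)/\mathcal C_i$ is bounded in $L^2$. Thus
$$\limsup\ \mathbb E\big[mI(\lambda)/\mathcal C_i\mid\Lambda_i=\lambda\big]\le1.$$

Now multiply $\lambda^2\big(\mathbb E[m/\mathcal C_i\mid\Lambda_i=\lambda]-1/I(\lambda)\big)^+$ by the prior density. The product tends to zero pointwise, and by (11) it is at most $C(\lambda+2)^3e^{-\lambda}$. Integrating gives $mR_i\le\gamma(a)+o(1)$, uniformly in $i$. This matches (5). ∎

## Appendix D: Proof of Proposition 3

*Part (i).* We use $A$, $X$ and $\mathcal F$ from Appendix A, and put $r=pq$. By Jensen's inequality, conditioning on $\mathcal F$ in addition to $\boldsymbol\Omega$ can only increase $\mathcal M_i$.

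Lemma 1 gives $\mathbb P[X\le x]\le m_i(x+a)$ and $\mathbb E[\Lambda_i^rP_{ji}]\le\mathbb E[\Lambda_i^{r-1/2}\Lambda_j^{1/2}]\le Ca^2$. The event $A^c\cup\{X\le a\}$ therefore contributes at most
$$\mathbb E[\Lambda_i^r;\,A^c\cup\{X\le a\}]\le Ca^2m_i.$$
On $A$ we have $\mathbb E[\Lambda_i^q\mid\mathcal F,\boldsymbol\Omega]\le Ca/X$. Since $\mathbb P[A\mid\mathcal F]=X$, the remaining contribution is at most
$$Ca^p\,\mathbb E[X^{1-p};X>a]\le Ca^p\int_a^\infty x^{-p}\min\{1,2m_ix\}\,dx.$$
The integral is $O(m_ia^{2-p})$ for $p>2$ and $O(m_i^{p-1})$ for $p<2$.

*Part (ii).* We show that a small cluster of skills containing $\Lambda_i$ can be rescaled without changing any outcome. Choose $\varepsilon$ with $(2e)^{p+1}\varepsilon=1/2$, and put $W=\varepsilon/(am)$. If $W<2$, the claim follows from $\mathcal M_i\le\mathbb E\Lambda_i^{pq}\le Ca$. So assume $W\ge2$.

Call a game between $j$ and $l$ *close* if $|\log\Lambda_j-\log\Lambda_l-\eta|\le W$. Let $\mathcal K$ be the component of $i$ in the graph of close games. At most $(em)^\ell$ trees of $\ell$ games contain $i$, by the standard count of rooted subtrees in a multigraph of maximum degree $m$.

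Given $\Lambda_i$, the games of such a tree are all close with probability at most $(2aW)^\ell$. This follows from Lemma 1(i) by integrating out the leaves one at a time. Hence $\mathbb P[|\mathcal K|=\ell+1\mid\Lambda_i]\le(2e\varepsilon)^\ell$, and
$$\mathbb E\big[(2e)^{p|\mathcal K|}\mid\Lambda_i\big]\le C.\tag{12}$$

Fix a set $K\ni i$, a number $s\in[1,W]$, and a function $\psi\ge0$ of the data. On the event $\{\mathcal K=K\}$, multiplying the skills in $K$ by $e^{-s}$ changes no outcome, and $K$ remains inside the component of $i$. The law of the rescaled skills has density $\prod_{j\in K}e^{as-(e^s-1)\lambda_j}$ with respect to the prior. Since $as\le1$ and $e^s-1\ge e^s/2$,
$$\mathbb E[\Lambda_i^q\psi;\ \mathcal K=K]\le e^{|K|}\,\mathbb E\big[(e^s\Lambda_i)^qe^{-e^s\Lambda_i/2}\,\psi;\ K\subseteq\mathcal K\big].$$
We average over $s$ and sum over $K$. Since $\psi$ is arbitrary, this gives
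$$\mathbb E[\Lambda_i^q\mid\boldsymbol\Omega]\le\mathbb E\big[w(\Lambda_i)(2e)^{|\mathcal K|}\mid\boldsymbol\Omega\big],\qquad w(\lambda)=\frac1{W-1}\int_1^W(e^s\lambda)^qe^{-e^s\lambda/2}ds.$$
The integrand has integral $2^q\Gamma(q)$ over $s\in\mathbb R$. Thus $w\le C/W$, and Lemma 1(i) gives $\mathbb Ew(\Lambda_i)\le Ca$. By Jensen's inequality and (12),
$$\mathcal M_i\le C\,\mathbb Ew(\Lambda_i)^p\le CaW^{1-p}\le Ca(am)^{p-1}.\qquad∎$$

## Appendix E: Proof of Theorem 4

Since $m$ is an integer, every item in a balanced design plays exactly $m$ games. A simple $m$-regular graph exists because $m<k$ and $km$ is even. The case $r=2$ thus follows from (4) and Theorem 3.

For $r>1$, put $p=r/(r-1)$ and $q=r-1$. For $r=1$, take any $p>2$ and $q=1/p$. Let $\delta_i$ be $\mathbb E\Lambda_i^r$ minus the Bayes risk of coordinate $i$. This is the improvement over the estimate zero. We claim that $\delta_i\le C\mathcal M_i$.

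For $r>1$ and $x,g\ge0$, we have
$$x^r-|x-g|^r\le Cx^{r-1}g-cg^r.$$
Indeed, the left side is at most $rx^{r-1}g$, which suffices when $g\le4x$. When $g>4x$, it is at most $-4^{-r}(3^r-1)g^r$. Taking the posterior expectation and maximizing over $g$ proves the claim. For $r=1$, the improvement is at most the expected posterior median. By Markov's inequality, that median is at most $(2\,\mathbb E[\Lambda_i^q\mid\boldsymbol\Omega])^p$.

The same argument without data shows that the best constant estimate improves on zero by at most $Ca^p$. The gain $\Delta_i^{(r)}\ge0$ of coordinate $i$ therefore satisfies
$$\delta_i-Ca^p\le\Delta_i^{(r)}\le C\mathcal M_i.\tag{13}$$
Items with no games have zero gain. All remaining upper bounds in the table now follow by summing Proposition 3 over $i$. For $r>2$ we also use the concavity of $x^{p-1}$.

*1) Lower bound for balanced designs, $r>1$.* Take a simple $m$-regular graph. Estimate $\Lambda_i$ by $z\mathbf 1_A$, where $0<z\le1$ and $A$ is the event that $i$ is unbeaten. On $A$, the improvement over zero is at least $z$ if $\Lambda_i\ge1$, and at least $-z^r$ otherwise.

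An item with skill at least one loses each game with probability at most $a$. Thus $\mathbb P[A,\Lambda_i\ge1]\ge(1-t)a/10\ge a/20$. Lemma 1(iii) gives $\mathbb P[A]\le2/m$. Choosing $z=(t/80)^{1/(r-1)}$, we obtain
$$\delta_i\ge\frac{az}{20}-\frac{2z^r}m=\frac{az}{40}.$$
The correction in (13) is $Ca(t/m)^{1/(r-1)}$, which is at most $az/80$ for $m\ge C_r$. Hence $\Delta^{(r)}\ge ckat^{1/(r-1)}$. This also gives the lower bound over all designs when $r>2$.

*2) Lower bound over all designs, $1\le r<2$.* By (11), there is an integer $D\asymp1/a$ such that $d_i\ge D$ implies $R_i\le a/320$. For such an item, use the estimate $\mathbf 1\{\hat\Lambda_i>3/2\}$. When this estimate equals one, its improvement over zero is at least $1$ if $\Lambda_i\ge1$, and at least $-1$ otherwise. Therefore
$$\delta_i\ge\mathbb P[\Lambda_i>2]-\mathbb P\big[|\hat\Lambda_i-\Lambda_i|\ge\tfrac12\big]\ge\frac a{40}-4R_i\ge\frac a{80}.$$
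Since $a\le1/C_r$, (13) gives $\Delta_i^{(r)}\ge ca$.

The hypotheses ensure that $n\ge D$ and $\lfloor n/D\rfloor+D\le k$. Join each of $\lfloor n/D\rfloor$ items to the same $D$ other items, and place the remaining games arbitrarily. The total gain is at least $ca\lfloor n/D\rfloor\ge ckat$. ∎
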